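\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{Thm}{Theorem}
\newtheorem{Prp}{Proposition}
\newtheorem{Def}{Definition}
\newtheorem{Rmk}{Remark}

\title{A short proof of the hard--soft formula for the Hopfield pressure\\ under self-averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agliari, Barra, Bianco, Fachechi and Pallara expressed the limiting pressure of the Hopfield model, with one binary pattern and extensively many Gaussian ones, as a maximum over combinations of a hard and a soft spin-glass pressure. Their theorem assumes that two auxiliary parameters solve a pair of fixed-point equations, and that the order parameters self-average at order four along the corresponding interpolation. We derive the theorem from the interpolation identity and two spin flips. The argument has two by-products.

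(i) Given the fixed-point equations, it suffices that the variances of the order parameters, integrated along the interpolation, tend to zero. No rate and no fourth moment are needed.

(ii) The fixed-point equations force the order parameters to have mean zero, so the hypotheses of the theorem exclude both retrieval and spin-glass order.

An appendix gives a second short proof. It assumes the fixed-point equations and self-averaging at order two, uses no symmetry, and also applies in external fields.
\end{abstract}

\noindent\textbf{Keywords:} Hopfield model, infinite-volume limit, Gaussian interpolation, self-averaging.

\section{Introduction}

The Hopfield network \cite{Hopfield} entered the theory of spin glasses through the replica analysis of Amit, Gutfreund and Sompolinsky \cite{AGS}. When the number of patterns is proportional to the number of neurons, even the convergence of its free energy is delicate. The model is equivalent to a bipartite spin glass with a non-convex covariance, so the argument of Guerra and Toninelli \cite{GT} does not apply. Agliari, Barra, Bianco, Fachechi and Pallara \cite{ABBFP} compared the network with two systems to which that argument does apply: the Sherrington--Kirkpatrick (SK) model and its soft-spin version. Under a self-averaging hypothesis, they obtained the limit as a maximum over two parameters $(\psi,\beta_1)$.

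The comparison produces a sum rule with a non-negative remainder, and the task is to show that this remainder vanishes at a solution $(\psi^*,\beta_1^*)$ of two fixed-point equations. Self-averaging controls only the fluctuations of the order parameters. One must also locate their means, at every value of the interpolation parameter $t$. In \cite{ABBFP} this is done through streaming equations for multi-replica averages, several moment estimates, a weak-$*$ compactness argument and a limiting differential equation. The maximum is then handled by coercivity estimates and the Arzel\`a--Ascoli theorem.

We observe that the means can be computed exactly. At $t=0$ the soft spins can be flipped on their own, and the fixed-point equations then give $\psi^*=0$. Once $\psi^*=0$, all spins can be flipped together at every $t$. Hence all the means vanish, and the remainder is a sum of variances. The maximum needs no separate study, because the sum rule gives a lower bound at every $(\psi,\beta_1)$ and an equality at one of them.

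Sec.~\ref{sec:models} fixes the models, Sec.~\ref{sec:main} states the theorem, and Sec.~\ref{sec:proof} proves it. Sec.~\ref{sec:end} comments on its scope. App.~\ref{app} contains the second proof, on which the first does not depend.

\paragraph{Earlier work and present contribution.}
The related literature falls into two groups.
\begin{itemize}
\item[\it i)] {\it Replica-symmetric results.} Pastur, Shcherbina and Tirozzi \cite{PST} derived the replica-symmetric equations by assuming that the Edwards--Anderson parameter self-averages. Talagrand \cite{Tal} proved the replica-symmetric solution in part of the phase diagram. The hard--soft interpolation and its perfect-square remainder are due to Barra, Genovese, Guerra and Tantari \cite{BGGT12}, who used them to control the annealed region for Gaussian patterns. The version with a binary pattern is that of \cite{ABBFP}, the closest work to this one.
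\item[\it ii)] {\it Unconditional results.} Camilli, Contucci and Mingione \cite{CCM} announced a formula for Gaussian patterns at all temperatures. Barra and Durante \cite{BD} proved that the limit exists for binary, Gaussian and mixed patterns, and Ali, Boursier, Chen, Ho, Issa and Mourrat \cite{ABCHIM} identified it by a Parisi-type formula. These works build on the recent theory of non-convex spin glasses and do not go through the hard--soft formula. We use none of their results.
\end{itemize}
The sum rule below is that of \cite{BGGT12,ABBFP}, and we prove it in full. It is also folklore that spin-flip symmetry makes mean overlaps vanish. Our contribution is the following.
\begin{itemize}
\item[\it a)] {\it A proof by symmetry.} The fixed-point equations themselves force the whole interpolation to be symmetric. This replaces everything that follows the sum rule in the proof of \cite[Thm.~3]{ABBFP}, and it weakens the self-averaging hypothesis.
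\item[\it b)] {\it A proof without symmetry.} Under self-averaging at order two, the indicator of the set of $t$ at which the means have the required values is a Lipschitz function. It is therefore constant.
\end{itemize}

\section{The network and the two reference spin glasses}\label{sec:models}

Throughout, $\alpha,\beta>0$ are fixed, and $K=K(N)\ge1$ satisfies $K/N\to\alpha$. We write $\Sigma_N=\{-1,1\}^N$ and let $\gamma_K$ be the standard Gaussian measure on $\R^K$. The couplings $\xi_i^\mu,J_{ij},\bar J_{\mu\nu}$, with $i,j\le N$ and $\mu,\nu\le K$, are independent standard Gaussians. The pattern $\eta$ is uniform on $\Sigma_N$ and independent of them. The symbol $\E$ averages over all these variables.

\begin{Def}[Hopfield model]
With $m(\sigma)=\frac1N\sum_i\eta_i\sigma_i$, the quenched pressure is
\[
A_{N,K}(\beta)=\frac1N\E\log Z_{N,K},\qquad
Z_{N,K}=\sum_{\sigma\in\Sigma_N}\exp\Big(\frac{\beta N}{2}m(\sigma)^2+\frac{\beta}{2N}\sum_{\mu=1}^K(\xi^\mu\cdot\sigma)^2\Big).
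\]
\end{Def}

\begin{Def}[Hard and soft SK models]
For $b,\lambda>0$ and $h\in\R$, set
\begin{align*}
A_N^{SK}(b,h)&=\frac1N\E\log\sum_{\sigma\in\Sigma_N}\exp\Big(\frac{b}{\sqrt{2N}}\sum_{i,j}J_{ij}\sigma_i\sigma_j+bh\sum_i\sigma_i\Big),\\
A_K^{sSK}(b,\lambda)&=\frac1K\E\log\int d\gamma_K(z)\exp\Big(\frac{b}{\sqrt{2K}}\sum_{\mu,\nu}\bar J_{\mu\nu}z_\mu z_\nu-\frac{b^2}{4K}|z|^4+\frac\lambda2|z|^2\Big).
\end{align*}
\end{Def}

The following known result is needed to state the formula. It is the only theorem on spin glasses that we use.

\begin{Thm}[\cite{GT} for the hard model, \cite{BGGT14} for the soft one]\label{thm:known}
For all $b,\lambda>0$ and $h\in\R$, the limits $A^{SK}(b,h)=\lim_NA_N^{SK}(b,h)$ and $A^{sSK}(b,\lambda)=\lim_KA_K^{sSK}(b,\lambda)$ exist and are finite.
\end{Thm}

\begin{Def}[Interpolating model \cite{BGGT12,ABBFP}]\label{def:int}
Let $\psi\in\R$, $\beta_1>0$ and $\beta_2=\sqrt\alpha\,\beta/\beta_1$. For $t\in[0,1]$ and $x=(\sigma,z)\in\Sigma_N\times\R^K$, let $W_t(x)=G_t(x)+D_t(x)$, where
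\begin{align*}
G_t(x)&=\sqrt{\frac{t\beta}{N}}\sum_{i,\mu}\xi_i^\mu\sigma_iz_\mu+\sqrt{1-t}\,\Big(\frac{\beta_1}{\sqrt{2N}}\sum_{i,j}J_{ij}\sigma_i\sigma_j+\frac{\beta_2}{\sqrt{2K}}\sum_{\mu,\nu}\bar J_{\mu\nu}z_\mu z_\nu\Big),\\
D_t(x)&=\frac{\beta N}{2}\big[m^2-(1-t)(m-\psi)^2\big]+(1-t)\Big[\frac\beta2|z|^2-\frac{\beta_2^2}{4K}|z|^4-\frac{N\beta_1^2}{4}\Big].
\end{align*}
Set $Z_t=\sum_\sigma\int e^{W_t}d\gamma_K$ and $\varphi_N(t)=\frac1N\E\log Z_t$. We denote by $\omega_t$ the Gibbs average associated with $Z_t$, extended to independent replicas $x^a=(\sigma^a,z^a)$. The quenched average is $\av{\cdot}_{N,t}=\E\,\omega_t(\cdot)$, and $\Var_{N,t}$ is the variance under it. The order parameters are
\[
m_a=m(\sigma^a),\qquad q_{ab}=\frac{\sigma^a\cdot\sigma^b}{N},\qquad p_{ab}=\frac{z^a\cdot z^b}{K}.
\]
\end{Def}

Multiplying $\sigma_i$ and $\xi_i^\mu$ by $\eta_i$, and $J_{ij}$ by $\eta_i\eta_j$, changes neither the pressures nor the law of the order parameters. We therefore take $\eta=(1,\dots,1)$ from now on.

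\section{Main result: the hard--soft formula}\label{sec:main}

We first recall the hypothesis of \cite[Def.~9]{ABBFP}.

\begin{Def}[Self-averaging]\label{def:sap}
An observable $O$ has the self-averaging property (SAP) at order $k$ if:
\begin{itemize}
\item[i)] for every $t\in[0,1]$, $\av{O}_{N,t}$ converges to a limit $\bar O_t$, which is bounded and measurable in $t$;
\item[ii)] $\sup_N|\av{O^n}_{N,t}|<\infty$ for all $n\le k$ and all $t$;
\item[iii)] for some $M<\infty$, $\sup_NN^{k/2}\av{|O-\bar O_t|^k}_{N,t}\le M$ for almost every $t$.
\end{itemize}
\end{Def}

If $k\ge2$, Jensen's inequality gives $\Var_{N,t}(O)\le\av{(O-\bar O_t)^2}_{N,t}\le M^{2/k}/N$ for almost every $t$. Thus SAP at order $4$ for $(m_1,q_{12},p_{12})$ implies
\begin{equation}\label{eq:var}
\lim_{N\to\infty}\int_0^1\big[\Var_{N,t}(m_1)+\Var_{N,t}(q_{12})+\Var_{N,t}(p_{12})\big]\,dt=0 .
\end{equation}
The trial functional is
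\[
\Phi(\psi,\beta_1)=A^{SK}\Big(\beta_1,\frac{\beta\psi}{\beta_1}\Big)+\alpha A^{sSK}\Big(\frac{\sqrt\alpha\,\beta}{\beta_1},\beta\Big)-\frac{\beta\psi^2}{2}-\frac{\beta_1^2}{4}.
\]

\begin{Thm}\label{thm:main}
Let $(\psi^*,\beta_1^*)\in\R\times(0,\infty)$ be a pair for which the limits $\bar m_0,\bar q_0,\bar p_0$ of the mean order parameters at $t=0$ exist and satisfy
\begin{equation}\label{eq:fix}
\psi^*=\bar m_0,\qquad(\beta_1^*)^2\,\bar q_0=\alpha\beta\,\bar p_0 .
\end{equation}
Assume that, for this pair, $(m_1,q_{12},p_{12})$ satisfy SAP at order $4$, or merely \eqref{eq:var}. Then the limit of the Hopfield pressure exists and
\begin{equation}\label{eq:main}
\lim_{N\to\infty}A_{N,K}(\beta)=\max_{\psi\in\R}\max_{\beta_1>0}\Phi(\psi,\beta_1)=\Phi(\psi^*,\beta_1^*).
\end{equation}
Moreover $\psi^*=0$, and for this pair $\av{m_1}_{N,t}=\av{q_{12}}_{N,t}=\av{p_{12}}_{N,t}=0$ for all $N$ and $t$.
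\end{Thm}

Under SAP at order $4$, the first equality in \eqref{eq:main} is Theorem~3 of \cite{ABBFP}.

\section{Interpolation and proof of the main result}\label{sec:proof}

\subsection{The sum rule}

Set $\kappa_N=K/(\alpha N)$, which tends to $1$, and $r_{ab}=\beta_1q_{ab}-\sqrt\alpha\,\beta_2p_{ab}$.

\begin{Prp}\label{prp:sum}
For every fixed $\psi\in\R$ and $\beta_1>0$, as $N\to\infty$,
\begin{equation}\label{eq:sum}
A_{N,K}(\beta)=\Phi(\psi,\beta_1)+R_N+o(1),\qquad
R_N=\int_0^1\Big\langle\frac\beta2(m_1-\psi)^2+\frac{\kappa_N}{4}r_{12}^2\Big\rangle_{N,t}dt\ \ge0 .
\end{equation}
\end{Prp}

\begin{proof}
Integrating out $z$ gives $\varphi_N(1)=A_{N,K}(\beta)$. At $t=0$ the partition function factorizes, so Thm.~\ref{thm:known} gives
\[
\varphi_N(0)=A_N^{SK}\Big(\beta_1,\frac{\beta\psi}{\beta_1}\Big)+\frac KNA_K^{sSK}(\beta_2,\beta)-\frac{\beta\psi^2}{2}-\frac{\beta_1^2}{4}\longrightarrow\Phi(\psi,\beta_1).
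\]
The centered Gaussian process $G_t$ has covariance
\[
C_{ab}=\E\,G_t(x^a)G_t(x^b)=t\beta Kq_{ab}p_{ab}+\frac{1-t}{2}\big(N\beta_1^2q_{ab}^2+K\beta_2^2p_{ab}^2\big).
\]
Let a dot denote $\partial_t$. Since $\beta_1\beta_2=\sqrt\alpha\,\beta$, we have
\begin{equation}\label{eq:S}
\dot C_{ab}=-\frac N2S_{ab},\qquad S_{ab}:=\kappa_Nr_{ab}^2+(1-\kappa_N)\beta_1^2q_{ab}^2 .
\end{equation}
As $q_{aa}=1$ and $p_{aa}=|z^a|^2/K$, the last bracket in $D_t(x^a)$ equals $\frac12\dot C_{aa}$. Hence
\begin{equation}\label{eq:U}
\dot D_t(x^a)+\frac12\dot C_{aa}=\frac N2U_a,\qquad U_a:=\beta(m_a-\psi)^2 .
\end{equation}
For $0<t<1$ we have $\E\,\dot G_t(x^a)G_t(x^b)=\frac12\dot C_{ab}$. Gaussian integration by parts (justified in Rem.~\ref{rmk:reg}) therefore gives $\av{\dot G_t(x^1)}_{N,t}=\frac12\av{\dot C_{11}-\dot C_{12}}_{N,t}$, and so
\[
\dot\varphi_N(t)=\frac1N\av{\dot D_t(x^1)+\dot G_t(x^1)}_{N,t}=\frac12\av{U_1}_{N,t}+\frac14\av{S_{12}}_{N,t}.
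\]
Integrate over $t$. The second term of $S_{12}$ contributes at most $|1-\kappa_N|\beta_1^2/4=o(1)$ in absolute value.
\end{proof}

\begin{Rmk}[Integrability]\label{rmk:reg}
The unbounded spins cause no difficulty. Let $g$ be the vector of all Gaussian couplings and $L=1+|g|^2$, and let $c$ denote constants that may depend on $N$ but not on $t$ or $g$. With $u=\sqrt{1-t}\,|z|^2$,
\[
W_t\le cL+c|g||z|+c(1+|g|)u-\frac{\beta_2^2}{4K}u^2\le cL+\frac14|z|^2,
\]
while $W_t\ge-cL$ for $|z|\le1$. Hence $|\log Z_t|\le cL$ and $\omega_t(e^{|z|^2/8})\le e^{cL}$. By Jensen's inequality $\omega_t(e^{|z|^2/(8L)})\le e^c$, so $\omega_t(|z|^{2n})\le c_nL^n$ for every $n$. These bounds justify the integration by parts. By dominated convergence, they also show that $\varphi_N$ and the quenched averages of polynomially bounded observables are continuous on $[0,1]$ and $C^1$ on $(0,1)$, with derivatives computed under the integral sign.
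\end{Rmk}

\subsection{Two spin flips}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Work with the pair $(\psi^*,\beta_1^*)$. By independence of the replicas,
\[
\av{q_{12}}_{N,t}=\frac1N\sum_i\E\,\omega_t(\sigma_i)^2,\qquad
\av{p_{12}}_{N,t}=\frac1K\sum_\mu\E\,\omega_t(z_\mu)^2 .
\]

\emph{First flip.} We have $W_0(\sigma,-z)=W_0(\sigma,z)$, so $\omega_0(z_\mu)=0$ and $\bar p_0=0$. The second equation in \eqref{eq:fix} gives $\bar q_0=0$. By the Cauchy--Schwarz inequality $\av{m_1}_{N,0}^2\le\av{q_{12}}_{N,0}$, so the first equation gives $\psi^*=\bar m_0=0$.

\emph{Second flip.} Since $\psi^*=0$, we have $W_t(-\sigma,-z)=W_t(\sigma,z)$ for every $t$. Thus $\omega_t(\sigma_i)=\omega_t(z_\mu)=0$, and $m_1,q_{12},p_{12}$ have mean zero for all $N$ and $t$. Consequently
\[
R_N=\int_0^1\Big[\frac\beta2\Var_{N,t}(m_1)+\frac{\kappa_N}{4}\Var_{N,t}(r_{12})\Big]dt ,
\]
which tends to zero by \eqref{eq:var}, because $r_{12}$ is a fixed linear combination of $q_{12}$ and $p_{12}$.

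\emph{Conclusion.} By \eqref{eq:sum} at $(\psi^*,\beta_1^*)$, the pressure $A_{N,K}(\beta)$ converges to $\Phi(\psi^*,\beta_1^*)$. By \eqref{eq:sum} at any other pair, this limit is at least $\Phi(\psi,\beta_1)$. This proves \eqref{eq:main}.
\end{proof}

\begin{Rmk}[Choice of $K(N)$]
The proof works for any sequence with $K/N\to\alpha$. As in \cite[Rem.~5]{ABBFP}, if the hypotheses hold along one such sequence, then \eqref{eq:main} holds along all of them. Indeed, let $K'\le K$, let $T=\frac{\beta}{2N}\sum_{K'<\mu\le K}(\xi^\mu\cdot\sigma)^2$, and let $\omega$ be the Gibbs average of $Z_{N,K}$. Then
\[
0\le\log Z_{N,K}-\log Z_{N,K'}=-\log\omega(e^{-T})\le\omega(T).
\]
By exchangeability of the Gaussian patterns, $\E\,\omega(T)\le\frac\beta2\frac{K-K'}{K}\E\|\xi\|_{\rm op}^2$. Since $\E\|\xi\|_{\rm op}^2=O(N+K)$ \cite[Thm.~4.4.5]{Ver}, we get $A_{N,K}-A_{N,K'}\to0$ whenever $K/N$ and $K'/N$ both tend to $\alpha$.
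\end{Rmk}

\section{Discussion}\label{sec:end}

The proof also shows how much the hypotheses of \cite{ABBFP} demand. Together, \eqref{eq:fix} and SAP force $\bar m_t=\bar q_t=\bar p_t=0$, and the order parameters concentrate at these values. Among the replica-symmetric solutions of \cite{AGS}, only the paramagnetic one is compatible with them. This is a consequence of the original assumptions, to which we have added nothing. Without an external field, an ordered state always comes with its mirror image, so an overlap can concentrate at a single value only if that value is zero.

To allow non-zero order parameters, one has to break the symmetry, for instance by fields on both layers. App.~\ref{app} shows that the formula still has a short proof in that setting, under \eqref{eq:fix} and SAP at order two. Both results are conditional, and we do not determine the parameters for which their hypotheses hold. For the limit at arbitrary load and temperature, see \cite{BD,ABCHIM}.

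\appendix
\section{A second proof, without symmetry}\label{app}

Multiply $e^{W_t}$ by a deterministic weight $w_N(\sigma,z)$ that does not depend on $t$, $\psi$ or $\beta_1$. We require that $0\le w_N\le c_Ne^{c_N|z|}$ and that $w_N$ is not almost everywhere zero. Examples are the original model $w_N=1$, external fields $w_N=\exp(h\sum_i\sigma_i+h'\sum_\mu z_\mu)$, and restrictions such as $m\ge0$. All the notation of Def.~\ref{def:int} now refers to the weighted model.

Rem.~\ref{rmk:reg} remains valid, with the unit ball replaced by a ball of positive weight. The computation in Prop.~\ref{prp:sum} is unchanged and gives
\begin{equation}\label{eq:sumw}
\varphi_N(1)=\varphi_N(0)+R_N+o(1).
\end{equation}

\begin{Prp}\label{prp:second}
In the weighted model, suppose that $(\psi^*,\beta_1^*)$ solves \eqref{eq:fix} and that, for this pair, $(m_1,q_{12},p_{12})$ satisfy SAP at order $2$. Then $R_N=O(1/N)$ for this pair. If also $\Phi_w(\psi,\beta_1):=\lim_N\varphi_N(0)$ exists and is finite for every $(\psi,\beta_1)$, then
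\[
\lim_{N\to\infty}\varphi_N(1)=\max_{\psi\in\R}\max_{\beta_1>0}\Phi_w(\psi,\beta_1).
\]
\end{Prp}

The limit $\Phi_w$ exists for $w_N=1$, where it equals $\Phi$. It also exists for external fields, which both \cite{GT} and \cite{BGGT14} allow. Since SAP at order $4$ implies SAP at order $2$, the case $w_N=1$ proves \cite[Thm.~3]{ABBFP} again.

The proof starts from the standard streaming equation, which is also used in \cite[Prop.~3]{ABBFP}. It replaces the subsequent analysis by the choice of one bounded test function.

\begin{proof}
Let $X_{ab}=(m_a-\psi^*,r_{ab})\in\R^2$ and $\bar X_t=\lim_N\av{X_{12}}_{N,t}$. Equations \eqref{eq:fix} say that $\bar X_0=0$. By SAP there is $V<\infty$ such that, for almost every $t$ and all $N$,
\begin{equation}\label{eq:V}
\big\langle|X_{12}-\bar X_t|^2+(q_{12}-\bar q_t)^2\big\rangle_{N,t}\le V/N .
\end{equation}
It is enough to show that $\bar X_t=0$ for all $t$. Then \eqref{eq:V} gives $R_N=O(1/N)$, and \eqref{eq:sumw} concludes the proof as in Sec.~\ref{sec:proof}.

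By \eqref{eq:V} and continuity in $t$, the variance of $X_{12}$ is at most $V/N$ for every $t\in[0,1]$. Hence $\av{f(X_{12})}_{N,t}\to f(\bar X_t)$ for every $t$ and every Lipschitz function $f$.

\emph{The derivative.} For a bounded function $F$ of $n$ replicas and $a\le n$, integration by parts gives
\[
\av{F\,\dot G_t(x^a)}_{N,t}=\frac12\Big\langle F\Big(\sum_{b\le n}\dot C_{ab}-n\,\dot C_{a,n+1}\Big)\Big\rangle_{N,t}.
\]
If $F$ depends on two replicas, then $\partial_t\av F_{N,t}=\av{F(\dot W_t(x^1)+\dot W_t(x^2)-2\dot W_t(x^3))}_{N,t}$. Apply the previous identity with $n=2$ to the first two terms and with $n=3$ to the last. By \eqref{eq:S} and \eqref{eq:U},
\begin{equation}\label{eq:stream}
\partial_t\av F_{N,t}=\frac N2\big\langle F\,\big(U_1+U_2-2U_3-S_{12}+2S_{13}+2S_{23}-3S_{34}\big)\big\rangle_{N,t}.
\end{equation}
The coefficients of the $U$'s sum to zero, and so do those of the $S$'s. On the right-hand side we may therefore subtract a constant from $F$, a common constant from the $U$'s, and a common constant from the $S$'s.

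\emph{The test function.} Take $F=f_\varepsilon(X_{12})$, where $f_\varepsilon(X)=\varepsilon/(\varepsilon+|X|)$ and $\varepsilon>0$. Fix $t\in(0,1)$ satisfying \eqref{eq:V}. The difference $\delta=f_\varepsilon(X_{12})-f_\varepsilon(\bar X_t)$ obeys
\[
|\delta|\le1,\qquad|\delta|\le\frac{|X_{12}-\bar X_t|}{\varepsilon+|\bar X_t|}.
\]
Let $Y$ be a component of some $X_{ab}$ with $a\ne b$, and let $y$ be the same component of $\bar X_t$. Use $Y^2-y^2=(Y-y)^2+2y(Y-y)$ and $|y|\le|\bar X_t|$. By Cauchy--Schwarz and \eqref{eq:V},
\[
\av{|\delta|\,|Y^2-y^2|}_{N,t}\le\av{(Y-y)^2}_{N,t}+2\av{|X_{12}-\bar X_t|\,|Y-y|}_{N,t}\le\frac{3V}{N}.
\]
Similarly, $|q_{ab}^2-\bar q_t^2|\le2|q_{ab}-\bar q_t|$ gives $\av{|\delta|\,|q_{ab}^2-\bar q_t^2|}_{N,t}\le2V/(\varepsilon N)$. Inserting these bounds in \eqref{eq:stream}, we find, for almost every $t$,
\[
\big|\partial_t\av{f_\varepsilon(X_{12})}_{N,t}\big|\le V\Big(6\beta+12\kappa_N+\frac{8(\beta_1^*)^2\,|1-\kappa_N|}{\varepsilon}\Big).
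\]
Integrating and letting $N\to\infty$ yields
\[
|f_\varepsilon(\bar X_t)-f_\varepsilon(\bar X_s)|\le V(6\beta+12)\,|t-s|\qquad\text{for all }s,t\in[0,1].
\]
The constant does not depend on $\varepsilon$. As $\varepsilon\downarrow0$, $f_\varepsilon(\bar X_t)$ tends to the indicator of $\{\bar X_t=0\}$. This indicator is thus Lipschitz in $t$, hence constant on $[0,1]$, and it equals $1$ at $t=0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABBFP} E.~Agliari, A.~Barra, P.~Bianco, A.~Fachechi, D.~Pallara, \emph{The infinite volume limit of the Hopfield neural networks in the replica-symmetric regime}, arXiv:2409.10145.

\bibitem{ABCHIM} A.~Ali, J.~Boursier, H.-B.~Chen, F.-H.~Ho, V.~Issa, J.-C.~Mourrat, \emph{Free energy of the Hopfield model}, arXiv:2611.03306.

\bibitem{AGS} D.~J.~Amit, H.~Gutfreund, H.~Sompolinsky, \emph{Storing infinite numbers of patterns in a spin-glass model of neural networks}, Phys. Rev. Lett. \textbf{55} (1985), 1530--1533.

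\bibitem{BD} A.~Barra, F.~Durante, \emph{Existence of the thermodynamic limit for the Hopfield model}, arXiv:2610.41938.

\bibitem{BGGT12} A.~Barra, G.~Genovese, F.~Guerra, D.~Tantari, \emph{How glassy are neural networks?}, J. Stat. Mech. (2012), P07009; arXiv:1205.3900.

\bibitem{BGGT14} A.~Barra, G.~Genovese, F.~Guerra, D.~Tantari, \emph{About a solvable mean field model of a Gaussian spin glass}, J. Phys. A \textbf{47} (2014), 155002; Theorems 2 and 4 in arXiv:1109.4069.

\bibitem{CCM} F.~Camilli, P.~Contucci, E.~Mingione, \emph{The solution of the Hopfield model with Gaussian patterns}, arXiv:2610.32618.

\bibitem{GT} F.~Guerra, F.~L.~Toninelli, \emph{The thermodynamic limit in mean field spin glass models}, Commun. Math. Phys. \textbf{230} (2002), 71--79.

\bibitem{Hopfield} J.~J.~Hopfield, \emph{Neural networks and physical systems with emergent collective computational abilities}, Proc. Natl. Acad. Sci. USA \textbf{79} (1982), 2554--2558.

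\bibitem{PST} L.~Pastur, M.~Shcherbina, B.~Tirozzi, \emph{The replica-symmetric solution without replica trick for the Hopfield model}, J. Stat. Phys. \textbf{74} (1994), 1161--1183.

\bibitem{Tal} M.~Talagrand, \emph{Rigorous results for the Hopfield model with many patterns}, Probab. Theory Relat. Fields \textbf{110} (1998), 177--276.

\bibitem{Ver} R.~Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
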